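# Lower bounds for opacity in discrete multi-energy timed automata observed every time unit

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker who reads the energy level of a device once per time unit may learn whether a secret location was visited. André and Bakiri formalised the absence of this leak as DE-opacity of multi-energy timed automata. They gave an EXPSPACE procedure for one non-decreasing energy, and left five cases open for this attacker and a buffered variant. We settle these cases. Throughout, energies change only on edges and constants are written in binary.

Weak and full DE-opacity are undecidable with one clock, no energy guards and two energies, one of which never decreases. This boundary is exact: both problems are EXPSPACE-complete for a single energy, and for any number of non-decreasing energies. Existential DE-opacity with a single energy is PSPACE-complete without energy guards, but EXPSPACE-complete once the energy can be tested for zero. With arbitrarily many unguarded energies, it is Ackermann-complete. The buffered variant is EXPSPACE-complete without energy guards and undecidable with them.

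**Keywords:** opacity, timed automata, energy, counter systems, lower bounds

## 1 Introduction

Timed automata [AD94] describe when a system acts. Embedded devices also spend and recover resources, and their resource levels are often easier to monitor than their actions. André and Bakiri [AB26] model this situation by *multi-energy timed automata* (METAs), which extend timed automata with non-negative energy variables. A typical device has a *battery*, whose level rises and falls, and a *meter*, whose reading only grows.

**Opacity.** A system is opaque when its observable behaviour does not reveal a secret. For timed automata, opacity is undecidable if the attacker sees timestamped actions [Cas09]. It becomes decidable over discrete time [ADL24], or if the attacker sees only the execution time [ALLMS23]. In the latter case, weak and full opacity are coNEXPTIME-complete [DL26]. Control against an attacker who reads a buffer of actions every time unit is studied in [ADL26].

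In [AB26], the attacker may instead read all energies every time unit (*DE-opacity*), or read the list of their changes during that unit (*bDE-opacity*). Each notion has an existential (∃), a weak and a full variant. For *discrete* models, in which energies change only on edges, that paper proves the following about DE-opacity:

- it is in EXPSPACE for one meter;
- its ∃ variant is decidable for several meters;
- it is undecidable for two batteries that can be tested in guards.

Five cells of its Table 2 are open.

**Counter systems.** Language inclusion is undecidable for one hidden counter, even without zero tests [HMT13]. Bollig [Bol16] showed that it becomes PSPACE-complete, even with zero tests, when every letter reveals the counter value. This is the closest earlier work, and our EXPSPACE upper bound for one battery is essentially his theorem applied to a region graph. For meters alone, the observation sets are rational trace languages over a transitive independence relation, for which inclusion is known to be decidable [AW86].

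**Contributions.** All our results concern discrete models with constants in binary.

Our first contribution is that these two decidable cases cannot be combined. Weak and full DE-opacity are undecidable for one battery and one meter, with one clock and no energy guards (Theorem 1). This determines exactly which combinations of energies are decidable (Corollary 1).

Our second contribution is a set of tight complexity bounds. The EXPSPACE bound of [AB26] is optimal for weak and full DE-opacity, already with one clock, and it extends to any number of meters (Theorem 2). For one battery, a zero test raises the complexity of ∃-DE-opacity from PSPACE-complete to EXPSPACE-complete (Theorems 3 and 4), although this problem involves no complementation. With arbitrarily many unguarded energies, ∃-DE-opacity is Ackermann-complete (Theorem 5).

Finally, bDE-opacity is EXPSPACE-complete without energy guards and undecidable with them (Theorem 6). On unguarded METAs, weak and full opacity are therefore decidable against the better-informed attacker and undecidable against the less-informed one.

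**Outline.** Section 2 recalls the model and Section 3 the problems. Section 4 translates between METAs and untimed programs. Section 5 treats DE-opacity and Section 6 treats bDE-opacity. Section 7 summarises the results. The upper bounds of Section 5 are proved in the appendix.

## 2 Preliminaries

We write $n$ for the input size. *Exponential* means at most $2^{\mathrm{poly}(n)}$. We use Savitch's theorem without mention.

### 2.1 Discrete guarded METAs

**Definition 1** ([AB26]). A *discrete guarded META* has finitely many locations, clocks, edges, and energies $\eta_1,\dots,\eta_d$.

- One location is initial, some are private, and some others are final. Final locations have no outgoing edges.
- Each location has an invariant.
- Each edge has a guard, a set of clocks to reset, and an update in $\mathbb Z^d$.

Guards and invariants are conjunctions of comparisons between a clock or an energy and an integer.

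All clocks and energies start at 0. A delay advances the clocks and leaves the energies unchanged. An edge whose guard holds resets its clocks and adds its update to the energies. At all times the current invariant must hold and the energies must be non-negative. We omit action labels, which the attacker does not see.

**Subclasses.** A *META* has no energy in its guards and invariants. A (guarded) *ETA* is a (guarded) META with $d=1$. An energy is *non-decreasing* if no update is negative on it. A model is *positive* if all its energies are non-decreasing.

### 2.2 Results on counter systems

A $k$-dimensional *VASS* is a finite graph whose edges add vectors of $\mathbb Z^k$ to $k$ counters that must stay non-negative.

Let $F_0(x)=x+1$, and let $F_{k+1}(x)$ be the $(x+1)$-fold iterate of $F_k$ at $x$. The class *Ackermann* consists of the problems solvable in time $F_{f(n)}(f(n))$ for some primitive recursive $f$.

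We use the following results.

**Fact 1** (hill cutting, see [VP75]). Consider a one-counter automaton with $s$ states, unit updates, and comparisons with constants at most $K$. A shortest path between two configurations with values at most $K$ never exceeds the value $K+s^2+1$.

**Fact 2** ([To10, Theorem 4.1]). The Parikh image of an NFA with $s$ states and $d$ letters is a union of linear sets, computable in time $2^{O(d^2\log(ds))}$. Each has at most $d$ periods, with entries at most $s$, and a base with entries $O(s^{3d+5}d^{4d+6})$.

**Fact 3.** Control-state reachability in VASS is EXPSPACE-hard [Lip76]. In dimension $k$, with $s$ states and updates bounded by $K\ge1$, a state reachable from zero counters is reachable by a run of length at most $(2sK)^{2^{\mathrm{poly}(k)}}$ [Rac78, HP79].

**Fact 4.** Reachability between zero configurations of a VASS is Ackermann-hard [CO21, Ler21]. There is a constant $k_0$ such that every positive reachability instance of dimension $k$ and unary size $s$ has a run of length at most $F_{k+k_0}(s+k)$ [LS19, Section 5].

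## 3 Defining DE-opacity and bDE-opacity

A run that ends on entering a final location is *private* if it visits a private location, and *public* otherwise. Let $\tau$ be its duration.

- Its *observation* is the word $v_1\cdots v_{\lceil\tau\rceil}$ over $\mathbb N^d$, where $v_j$ is the energy valuation after all edges taken at times at most $j$.
- Its *buffered observation* also has $\lceil\tau\rceil$ entries. The $j$-th lists, in order, the valuations produced by edges with non-zero update during $(j-1,j]$. The first entry uses $[0,1]$.

**Definition 2** ([AB26]). Let $O_{\rm priv}$ and $O_{\rm pub}$ be the sets of observations of private and public runs. The automaton is

- *∃-DE-opaque* if $O_{\rm priv}\cap O_{\rm pub}\neq\emptyset$;
- *weakly DE-opaque* if $O_{\rm priv}\subseteq O_{\rm pub}$;
- *fully DE-opaque* if $O_{\rm priv}=O_{\rm pub}$.

The three variants of *bDE-opacity* use buffered observations instead.

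For $\delta\in\{\exists,\text{weak},\text{full}\}$ and $\sigma\in\{\text{DE},\text{bDE}\}$, we study:

> **δ-σ-opacity problem**
> Input: a discrete guarded META $\mathcal A$.
> Problem: decide whether $\mathcal A$ is δ-σ-opaque.

## 4 Generic ingredients

**Definition 3.** A *program* is a finite graph with an initial vertex and a set of accepting vertices. Each edge carries an update, a constraint on the energies, or the symbol *tick*. A *block* is a path whose last edge, and no other, is a tick.

We write $(p,u)\Rightarrow(q,v)$ if some block from $p$ to $q$ takes the valuation $u$ to $v$, while keeping the energies non-negative and satisfying its constraints. The language $L(P)$ of a program $P$ consists of the words $v_1\cdots v_k$ with $k\ge1$ such that
$$(p_0,0)\Rightarrow(p_1,v_1)\Rightarrow\cdots\Rightarrow(p_k,v_k),$$
where $p_0$ is initial and $p_k$ is accepting.

**Lemma 1.** *The non-empty private observations of a discrete guarded META form the language of a program of exponential size, and so do the non-empty public ones. Vertices have names of polynomial length, edges are recognisable in polynomial time, and each update is zero or changes one energy by $\pm1$. Positivity and the absence of energy constraints are preserved.*

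*Proof.* Add a clock $z$ that returns to 0 on reaching 1. Add two bits recording whether any time has elapsed and whether a private location was visited. Take the region graph [AD94] for the clock constraints, with no delays in final locations.

Replace each discrete transition by three edges carrying the energy part of its guard, its update, and the energy part of the target invariant. This is exact because delays do not change energies.

Label by a tick each delay transition that leaves $z=0$ at a positive absolute time. Other delays get the zero update. From each final region with positive elapsed time and the desired privacy bit, add a tick to a fresh vertex, which is the only accepting one.

A run of duration $\tau>0$ now ticks once for each integer $0<j<\tau$, just after its edges at time $j$, and once at the end. This gives its observation. Finally, split each update into unit steps, one energy at a time. ∎

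Runs of duration 0 have the empty observation. To detect them, keep only the vertices where no time has elapsed, add the final ticks there, and test the language for non-emptiness. This is a special case of intersection non-emptiness, so it fits within all our upper bounds. We ignore these runs from now on.

**Lemma 2.** *From programs $P$ and $Q$ one can build in polynomial time a one-clock discrete guarded META with $O_{\rm priv}=L(P)$ and $O_{\rm pub}=L(Q)$. It has the same energies, non-zero updates and energy constraints as the programs.*

*Proof.* Vertices become locations with invariant $x\le1$. Every edge gets the guard $x=1$, and ticks reset $x$. Each tick into an accepting vertex has a copy leading to the final location. At time 0, the automaton enters either $Q$, or the only private location and then $P$. The $j$-th block is executed at time $j$. ∎

Thus intersection non-emptiness of programs reduces to ∃-DE-opacity, and inclusion reduces to weak DE-opacity. Inclusion also reduces to full DE-opacity, by replacing $P$ with the union of $P$ and $Q$.

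## 5 DE-opacity problems for discrete METAs

We begin with undecidability. The reduction in [AB26, Proposition 3] stores two counters in two batteries and tests them with guards. Here there is only one battery, and in the first item below it cannot be tested. The private run uses the meter to report a lower bound on a multiple of the battery level. A public run can reproduce the report whenever that bound is not tight. Letting one side expose the other's cheating is a standard idea for Petri nets [Jan95].

**Theorem 1.** *Consider discrete models with one clock and two energies, of which the second is non-decreasing.*

1. *Weak and full DE-opacity are undecidable without energy constraints.*
2. *∃-DE-opacity is undecidable if the guard $\eta_1=0$ is allowed.*

*Proof.* A *register machine* has one register, initially 1, and transitions numbered $1,\dots,T$. Each transition relates the old value $u$ to the new value $v$ as in one of the rows below, where $k\in\{2,3\}$. Reachability of a halting state is undecidable, because two counters $a,b$ can be stored as $2^a3^b$ [Min67].

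To each transition $t$ we attach numbers $\alpha_t,\beta_t$ and a set $Z_t$ of pairs $(e,\mu)\in\mathbb Z\times\mathbb N$:

| Transition $t$ | $\alpha_t$ | $\beta_t$ | $Z_t$ |
|---|---|---|---|
| $v=ku$ | $k-1$ | $0$ | $\mu=e$ |
| $u=kv$ | $0$ | $k-1$ | $\mu=-e$ |
| $v=u$ and $k\nmid u$ | $1$ | $0$ | $e=0$ and $k\nmid\mu$ |

In every row, $t$ takes $u$ to $v$ if and only if some $\mu$ satisfies
$$\mu=\alpha_tu+\beta_tv\qquad\text{and}\qquad(v-u,\mu)\in Z_t.\tag{1}$$

*Gadgets.* Describe a block by the triple $(u,v,\mu)$, where $\eta_1$ goes from $u$ to $v$ and $\eta_2$ grows by $\mu$. Each set of triples below is exactly the set realised by some one-block program.

(a) $\mu\le\alpha u+\beta v$. A first loop decrements $\eta_1$ and adds any amount in $\{0,\dots,\alpha\}$ to $\eta_2$. A second loop then increments $\eta_1$ and adds any amount in $\{0,\dots,\beta\}$. Since $\eta_1\ge0$, the loops run at most $u$ and $v$ times respectively. Emptying the battery attains both maxima, and then allows every $\mu$ up to the bound.

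(b) $\mu<\alpha u+\beta v$. Use gadget (a), with one bit of control requiring some iteration to add less than its maximum.

(c) $(v-u,\mu)\in Z$, for a semilinear set $Z\subseteq\mathbb Z\times\mathbb N$. Split $Z$ by the sign of its first coordinate. Each part is a finite union of linear sets whose bases and periods lie in one quadrant. Choose such a set, add its base, and loop on its periods. Then $\eta_1$ moves monotonically from $u$ to $v$, so it stays non-negative. Taking $Z=\mathbb Z\times\mathbb N$ gives an *arbitrary block*.

(d) $\mu=\alpha u+\beta v$, if the guard is allowed. In gadget (a), always add the maximum, and test $\eta_1=0$ between the loops.

The *announcement* of $t$ is the block that adds $t$ to $\eta_2$ and leaves $\eta_1$ unchanged.

*Item 1.* The program $P$ sets $\eta_1$ to 1 in its first block. It then follows any path in the control graph of the machine from the initial state to the halting state. For each transition $t$ on this path, it announces $t$ and then runs gadget (a) with $\alpha_t,\beta_t$.

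The program $Q$ runs, in order:

- an odd number of arbitrary blocks;
- the announcement of some $t$;
- either gadget (b) with $\alpha_t,\beta_t$, or gadget (c) with the complement of $Z_t$;
- any number of arbitrary blocks.

In a word of $L(P)$, the even-numbered blocks identify the transitions. The block after the announcement of $t$ satisfies $\mu\le\alpha_tu+\beta_tv$. The word therefore lies outside $L(Q)$ exactly when every such block satisfies (1). Such a word exists if and only if the machine halts. Lemma 2 concludes.

*Item 2.* Replace gadget (a) by gadget (d) in $P$. Let $Q$ run one arbitrary block, followed by any sequence of pairs consisting of an announcement of some $t$ and gadget (c) for $Z_t$. The common words are exactly the words of $L(P)$ that satisfy (1) throughout. One exists if and only if the machine halts. ∎

**Example 1.** Suppose that the register holds 3 and must be doubled. The correct triple is $(3,6,3)$. The private run can also produce $(3,5,2)$ or $(3,7,3)$. The public run matches the first with gadget (b), and the second with gadget (c).

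### 5.1 DE-opacity in discrete positive (guarded) METAs

**Theorem 2.** *For discrete positive METAs, guarded or not, ∃-DE-opacity is PSPACE-complete, and weak and full DE-opacity are EXPSPACE-complete. The lower bounds hold for one unguarded energy. The EXPSPACE lower bound also holds with one clock.*

*Proof.* The upper bounds are in Appendix A.1.

For PSPACE-hardness, take a timed automaton and let it either visit or skip a fresh private location at time 0. The result is ∃-DE-opaque if and only if a final location is reachable, which is PSPACE-hard [AD94].

For EXPSPACE-hardness we use the encoding of Meyer and Stockmeyer [MS72]. Fix a deterministic exponential-space Turing machine and an input. Let $\gamma=\gamma_1\gamma_2\cdots$ list its successive configurations, each preceded by $\#$, with a halting configuration repeated forever. The state is attached to the scanned symbol.

A configuration with its separator has length $W=h+2^r$, where $h$ and $r$ are polynomial. The first one consists of $h$ known letters and then $2^r$ blanks. Moreover $\gamma_{W+1}=\#$, and there is a local rule $f$ with
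$$\gamma_{i+W}=f(\gamma_{i-1},\gamma_i,\gamma_{i+1})\qquad(i\ge2).$$

Identify the letters with positive integers, and encode the letter $a$ by a block adding $a$ to the energy. In the automaton of Lemma 2, one location can *skip* $s$ arbitrary blocks, with $s$ in binary. It is entered when $x=0$ and has a loop adding 1 under the guard $x>0$. It is left when $x=s$, resetting $x$.

The private part produces all words whose last letter contains the accepting state. The public part produces one of the following patterns, followed by arbitrary letters:

1. fewer than $h$ letters, then a letter different from the one that $\gamma$ has at that position;
2. $h$ letters, optional skips of lengths $1,2,\dots,2^{r-1}$, then a non-blank letter;
3. a skip of length $W$, then a letter other than $\#$;
4. any letters, then $abc$, a skip of length $W-2$, and a letter other than $f(a,b,c)$.

A word over the machine's alphabet is public if and only if it is not a prefix of $\gamma$. Hence weak opacity fails if and only if the machine accepts. For full opacity, add a copy of the public part to the private part. ∎

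### 5.2 DE-opacity in discrete (guarded) ETAs

**Theorem 3.** *For discrete ETAs, guarded or not, weak and full DE-opacity are EXPSPACE-complete and ∃-DE-opacity is in EXPSPACE. Without energy constraints, ∃-DE-opacity is PSPACE-complete.*

*Proof.* The lower bounds follow from Theorem 2. The upper bounds are in Appendix A.2. ∎

We now show that the last statement fails with guards. A private run can empty the battery to learn its level modulo $p$, and then refill it by an arbitrary amount. If its observation matches that of a public run that stayed idle, the refill restored the old level.

A *residue machine* is a deterministic polynomial-space Turing machine with an additional counter $c$. The counter starts at 0 and is not charged to the space bound. The machine can increment $c$, and can obtain $c\bmod p$ for any $p\ge1$ written in binary on its tape.

Chinese remainder encodings were brought to one-counter lower bounds by Göller and Lohrey [GL10], and used at the EXPSPACE level in [GHOW10]. Those proofs rely on serialisability and on conversion from residues to binary. The next lemma follows their plan with a direct argument. Its use of approximate fractions goes back to [DL91, DMS94].

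**Lemma 3.** *Every language in EXPSPACE is accepted by a residue machine.*

*Proof.* By padding and the logspace PSPACE-hardness of quantified Boolean formulas [SM73], each input yields a formula
$$\Phi=\mathsf Q_m\xi_m\cdots\mathsf Q_1\xi_1\ \varphi$$
that is true exactly when the input is in the language. Here $\varphi$ is in conjunctive normal form, $\Phi$ has exponential length, and any symbol of $\Phi$ is computable in polynomial space.

Let $p_1<\dots<p_m$ be the first $m$ primes that are at least 5. Each has polynomially many bits and can be computed from its index in polynomial space. Put $\Pi_i=p_1\cdots p_i$ and $\Pi_0=1$. The *digits* of $c$ are
$$a_i=\lfloor c/\Pi_{i-1}\rfloor\bmod p_i .$$

*Reading digits.* Let $\theta_i$ be the fractional part of $c/\Pi_i$. Then
$$a_i=p_i\theta_i-\theta_{i-1}.\tag{2}$$
The Chinese remainder theorem gives
$$\theta_i\equiv\sum_{j\le i}\frac{s_j}{p_j}\pmod 1,\qquad s_j=c\,(\Pi_i/p_j)^{-1}\bmod p_j .$$
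Each $s_j$ is computable in polynomial space with one query. Summing the terms, each to precision $1/(5ip_i)$, gives a number $\tilde\theta_i$ within $1/(5p_i)$ of $\theta_i$ modulo 1.

By (2), $a_{i-1}/p_{i-1}$ is within $1/5$ of $\theta_{i-1}$. For $i=1$, use 0 in its place. Hence
$$p_i\tilde\theta_i-a_{i-1}/p_{i-1}$$
is within $2/5$ of $a_i$ modulo $p_i$, and rounding recovers $a_i$. Iterating from $i=1$, and keeping only the latest digit, the machine obtains any digit in polynomial space.

*Evaluating $\Phi$.* Arrange the integers in $[0,\Pi_m)$ as the leaves of a tree whose nodes of height $i$ are the intervals $[k\Pi_i,(k+1)\Pi_i)$. The children of such a node are indexed by the digit $a_i$.

The value of a leaf is that of $\varphi$ when $\xi_j$ is true exactly if $a_j>0$. The machine can compute it for the current $c$ by scanning the clauses. A node of height $i\ge1$ takes the disjunction of its children if $\mathsf Q_i=\exists$, and their conjunction otherwise. The root has the value of $\Phi$.

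Call *true* decisive for $\exists$, and *false* decisive for $\forall$. The machine proceeds as follows.

1. Compute the value $b$ of the leaf $c$, and set $i:=0$.
2. While $i<m$, and either $b$ is decisive for $\mathsf Q_{i+1}$ or $a_{i+1}=p_{i+1}-1$: set $i:=i+1$, and increment $c$, possibly zero times, until $c\equiv-1$ modulo each of $p_1,\dots,p_i$.
3. If $i=m$, answer $b$. Otherwise increment $c$ and return to step 1.

The following invariant holds whenever the loop condition is tested:

- $c$ is the last leaf of a node $\nu$ of height $i$ and value $b$;
- no left sibling of $\nu$, or of an ancestor of $\nu$, has a value decisive for its parent.

Indeed, if $b$ is decisive or $\nu$ is a last child, then the parent of $\nu$ has value $b$, and step 2 moves to its last leaf. Otherwise step 3 moves to the first leaf of the next sibling. The counter grows between visits to step 1 and stays below $\Pi_m$. So the machine stops with the value of the root. ∎

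**Theorem 4.** *∃-DE-opacity is EXPSPACE-complete for discrete guarded ETAs with updates in binary. Hardness holds when $\eta=0$ is the only energy constraint and the public part is a fixed automaton.*

*Proof.* The upper bound is in Theorem 3. For hardness, fix a residue machine and an input. Replace each query by instructions that guess $r$ with $0\le r<p$ and then *assert* $c\equiv r\pmod p$. We may assume that the tape is binary and that $p$ and $r$ occupy fixed positions on it.

The private part executes one block at each integer time, as in Lemma 2. Its location holds the machine's state and head position.

Tape bit $i$ is held by a clock $y_i$. During a block, $y_i=1$ means true and $y_i>1$ means false. Just before each tick, a chain of edges taken in zero time resets exactly the clocks whose bits must be true in the next block. An unchanged bit is copied by resetting $y_i$ if $y_i=1$ and leaving it alone if $y_i>1$. The first instruction writes the initial tape.

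Each instruction takes two blocks. The even-numbered block adds 1 to $\eta$ if the instruction increments $c$, and adds 0 otherwise. The odd-numbered block leaves $\eta$ unchanged unless the instruction is an assertion. In that case it does the following:

1. subtract $2^i$ for each true bit $i$ of $r$;
2. any number of times, subtract $2^i$ for each true bit $i$ of $p$;
3. pass the guard $\eta=0$;
4. add 1 any number of times.

This block can take $u$ to $v$ if and only if $u\equiv r\pmod p$, whatever $v$ is. The private part ends when the machine accepts. It has polynomial size.

The public part adds 0 in odd-numbered blocks, adds 0 or 1 in even-numbered blocks, and may stop after any block.

A private observation is public exactly when every assertion block restores the value of $\eta$. In such a run, $\eta=c$ after every instruction, so all guessed residues are correct. Conversely, an accepting computation gives such a run. The automaton is therefore ∃-DE-opaque if and only if the machine accepts, and Lemma 3 concludes. ∎

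**Remark 1.** On an explicitly given formula $\Phi$, the machine of Lemma 3 uses logarithmic space and polynomially bounded moduli. Its configurations can then serve as control states. Hence non-emptiness is PSPACE-hard for one-counter automata with modulo tests written in unary. This matches the PSPACE upper bound whose tightness is left open in [Bol16, Section 3.2].

### 5.3 ∃-DE-opacity in discrete METAs

The second item of Theorem 1 needs its guard. Without it, comparing two runs at every time unit remains decidable for any number of energies.

**Theorem 5.** *∃-DE-opacity is Ackermann-complete for discrete METAs, when the number of energies is part of the input. Hardness holds with one clock.*

*Proof.* Given a VASS with a source and a target state, let $P$ run it from source to target and then tick. Let $Q$ be a single tick. The languages intersect if and only if the target is reachable with all counters zero. Fact 4 and Lemma 2 give hardness. The upper bound is in Appendix A.3. ∎

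Theorems 1–3 also give the following classification.

**Corollary 1.** *Fix $r,m\in\mathbb N$. Consider discrete METAs, guarded or not, with $r$ unrestricted energies and $m$ non-decreasing energies. Weak DE-opacity is decidable on this class if and only if $r=0$ or $r+m\le1$. The same holds for full DE-opacity.*

## 6 Opacity with buffered energy observation

The buffered attacker sees the movements that the gadgets of Theorem 1 hide inside a block. This restores decidability in the unguarded case.

**Theorem 6.** *Let $\delta\in\{\exists,\text{weak},\text{full}\}$.*

1. *δ-bDE-opacity is undecidable for discrete guarded METAs with two energies and one clock.*
2. *It is EXPSPACE-complete for discrete METAs.*
3. *It is in EXPSPACE for discrete positive guarded METAs and for discrete guarded ETAs.*

*Proof.* For the lower bounds, let $P$ run a two-counter machine (item 1) or a VASS (item 2) to a target state, and then tick. The automaton of Lemma 2 for $(P,P)$ is ∃-bDE-opaque if and only if the target is reachable. With an empty public program instead, it is weakly, and fully, bDE-opaque if and only if the target is unreachable. Now apply [Min67] and Fact 3.

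For the upper bounds, use Lemma 1 without splitting the updates. A buffered observation determines, and is determined by, the word of non-zero updates and ticks along the path. Whether the energies stay non-negative depends only on this word.

Without energy constraints, regard the disjoint union of the two programs as an NFA reading that word, and determinise it. The result is a VASS with doubly exponentially many states, whose transitions are computable in exponential space. Each variant asks whether certain subsets of vertices are reachable. For example, weak opacity fails exactly when some reachable subset contains the private accepting vertex but not the public one. By Fact 3, a run of doubly exponential length suffices, and it can be guessed in exponential space.

For positive guarded models, first remove the constraints as in Appendix A.1. For guarded ETAs, let the subset construction evaluate constraints on the current counter value. After splitting its updates, it is a one-counter automaton with doubly exponentially many states, and Fact 1 applies. ∎

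This also lowers the 2EXPSPACE bounds of [AB26, Theorems 7 and 8] to EXPSPACE.

## 7 Conclusion

Table 1 collects the results and covers the five open cells of [AB26, Table 2].

| Discrete class | ∃-DE | Weak / full DE | bDE (all variants) |
|---|---|---|---|
| Positive (guarded) ETAs and METAs | PSPACE-complete | EXPSPACE-complete | in EXPSPACE |
| ETAs | PSPACE-complete | EXPSPACE-complete | in EXPSPACE |
| Guarded ETAs | EXPSPACE-complete | EXPSPACE-complete | in EXPSPACE |
| METAs | Ackermann-complete | undecidable | EXPSPACE-complete |
| Guarded METAs | undecidable | undecidable | undecidable |

**Table 1.** (b)DE-opacity with constants in binary. The DE entries of the last row are due to [AB26]; Theorem 1 shows that they persist when one of the two energies is non-decreasing.

Theorem 4 uses binary updates and unboundedly many clocks, and we do not know whether either is necessary. We also leave open the exact complexity of ∃-DE-opacity for a fixed number $d\ge2$ of unguarded energies. Continuous energy rates are not treated here.

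## A Upper bounds of Section 5

Throughout, $P$ and $Q$ are the private and public programs of Lemma 1. Their total size $N$ is exponential.

### A.1 Proof of the upper bounds in Theorem 2

Let $M$ exceed all constants in energy constraints. As in [AB26, Proposition 1], store $\min(\eta_i,M)$ in the vertex for each $i$, and evaluate the constraints there. This multiplies the size by $(M+1)^d$, so it remains exponential.

Now $(p,u)\Rightarrow(q,v)$ holds exactly when $v-u\in Z_{p,q}$, where $Z_{p,q}$ is the set of total updates of blocks from $p$ to $q$. This set is the Parikh image of an NFA of exponential size. By Fact 2, it can be written in exponential time as a union of linear sets, each with at most $d$ periods and with entries of polynomial bit-length.

**Intersection.** If $Z_{p,q}\cap Z_{p',q'}\ne\emptyset$, then two of these linear sets meet. This is a system of $d$ linear equations in at most $2d$ non-negative integer unknowns. It therefore has a solution of polynomial bit-length [Pap81].

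The algorithm stores a pair of vertices. It repeatedly guesses the next pair and a common vector of polynomial bit-length, and checks the vector by guessing each block edge by edge. This uses polynomial space.

**Inclusion.** Encode $v_1\cdots v_k$ by the differences $v_j-v_{j-1}$, where $v_0=0$. Write each difference in binary over $\{0,1\}^d$, least significant digit first, with any amount of zero padding, and follow it by a separator.

For a linear set with base $b$ and non-zero periods $g_1,\dots,g_k$, consider the following NFA. Its states are carry vectors $\kappa$, starting with $\kappa=b$. On reading $\beta\in\{0,1\}^d$, it guesses $\lambda\in\{0,1\}^k$ and moves to
$$\Big(\kappa+\sum_j\lambda_jg_j-\beta\Big)\big/2,$$
provided this vector is integral. It accepts when $\kappa=0$.

The guessed bits spell the coefficients of the periods. If a vector of the linear set has $t$ digits, these coefficients are below $2^t$. So the NFA accepts exactly the encodings of the linear set, with every padding. The carries never exceed $\max(\|b\|_\infty,\sum_j\|g_j\|_\infty)$, so there are exponentially many states.

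Insert these NFAs between the vertices of each program. This gives two NFAs of exponential size, accepting exactly the encodings of $L(P)$ and of $L(Q)$. NFA inclusion is in PSPACE, so both inclusions between the languages can be decided in EXPSPACE. ∎

### A.2 Proof of the upper bounds in Theorem 3

The idea of moving monotonically between observed values is due to Bollig [Bol16]. We give a matrix version that also yields the sharper bound without guards.

Let $M$ exceed all constants in energy constraints, with $M=0$ if there are none. Each constraint has a fixed truth value at levels $\ge M$. We use the following Boolean matrices, indexed by the vertices of both programs.

- $X_{u,v}$ records the tick-free paths from level $u$ to level $v$.
- $E$ records the tick-free paths that start and end at a level $k\ge M$ and never go below it. It does not depend on $k$.
- $D=E\cdot\mathit{Dec}$ and $U=\mathit{Inc}\cdot E$, where $\mathit{Dec}$ and $\mathit{Inc}$ record the decrementing and incrementing edges.
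- $Y_t=\bigcup_{0\le j\le t}D^jEU^j$, which is empty for $t<0$.

By Fact 1, the entries of $E$, and of $X_{u,v}$ for $u,v\le M$, are computable in polynomial space. The sequence $Y_t$ is increasing and satisfies $Y_{t+1}=E\cup DY_tU$ for $t\ge-1$. It is therefore constant from $t=N^2$ on.

Write $\bar u=\min(u,M)$, $\bar v=\min(v,M)$ and $w=\min(u,v)$. Then
$$X_{u,v}=D^{u-\bar u}\,X_{\bar u,\bar v}\,U^{v-\bar v}\ \cup\ D^{u-w}\,Y_{w-M}\,U^{v-w}.\tag{3}$$

To see this, let $k\ge M$. The matrix $D$ describes the paths from level $k+1$ that stop on first reaching $k$. The matrix $U$ describes the paths from $k$ to $k+1$ that leave $k$ at once and never return. Hence both terms on the right consist of valid paths.

Conversely, take a path with minimum level $k$. If $k\ge M$, cutting at the first and last visits to $k$ places it in $D^{u-k}EU^{v-k}$, and so in the second term. If $k<M$, cutting at the first visit to $\bar u$ and the last visit to $\bar v$ places it in the first term.

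**The general case.** Put $T=4^{N^2}$. The pairs $(D^j,U^j)$ take at most $T$ values, and each pair determines the next. So they are periodic from $j=T$ on, with some period $\pi\le T$. Let the *class* of an integer consist of its residue modulo $\pi$ and its value clipped to $[-M-T,M+T]$. By (3), $X_{u,v}$ depends only on the classes of $u$, $v$ and $v-u$.

Consider a one-counter automaton whose control holds the set $S$ of vertices reached by the observation guessed so far. Its counter holds the last observed value $u$. It moves monotonically to a new value $v$ and determines the three classes, using its control and comparisons with constants at most $M+T$. It then updates $S$ by $X_{u,v}$ followed by a tick.

This automaton has doubly exponentially many states, and its transitions are computable in exponential space. Each variant of opacity asks whether it reaches a set $S$ with a prescribed combination of accepting vertices. By Fact 1, this is decidable in EXPSPACE.

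**Intersection without constraints.** Here $M=0$ and $X_{0,0}=E$, so the first term of (3) is contained in the second. Use a one-counter automaton whose control holds one vertex of each program. It simulates a pair of blocks in four phases:

1. decrement any number of times, each time moving both vertices along $D$;
2. guess $t\le N^2$, check that the counter is at least $t$, and move both vertices along $Y_t$;
3. increment any number of times, each time moving both vertices along $U$;
4. take a tick in both programs.

Each such sequence yields two valid blocks with the same initial and final levels. By (3), every pair of such blocks is represented. The automaton has exponential size and constants, and its transitions are decidable in polynomial space. Fact 1 gives PSPACE. ∎

### A.3 Proof of the upper bound in Theorem 5

A pair of blocks with equal total update defines a monotone relation given by VASS reachability. Iterations of such relations are studied in connection with nested zero tests [Rei08, GCL25]. We only need to reach a pair of vertices, and for this Rackoff's induction [Rac78] combined with Fact 4 suffices.

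A *step* is a pair of blocks, one in each program, with the same total update $e\in\mathbb Z^d$. Let $I\subseteq\{1,\dots,d\}$. A step is *$I$-feasible* from a configuration $(p,p',u)$, where $u\in\mathbb N^I$, if its blocks start at $p$ and $p'$ and both keep the coordinates in $I$ non-negative. It leads to $(q,q',u+e|_I)$, where $q,q'$ are the endpoints of the blocks. Increasing $u$ preserves feasibility.

An *$I$-witness* is a sequence of $I$-feasible steps ending with both vertices accepting. Lengths count the edges of both programs. The languages intersect exactly when there is a $\{1,\dots,d\}$-witness from the initial vertices and the zero vector.

**Short steps.** Let $u,m\in\{0,\dots,B\}^I$. Suppose that some $I$-feasible step leads from $(p,p',u)$ to $(q,q',v)$ with $v\ge m$. We claim that there is such a step, possibly with another $v\ge m$, of length at most
$$g(B)=F_{2d+k_0}(\mathrm{poly}(N,d,B)).$$

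Consider a VASS with two copies of the $d$ counters. Both copies start at $u$ on $I$ and at 0 elsewhere. The VASS does the following:

1. add the same arbitrary amounts to both copies outside $I$;
2. run a block from $p$ to $q$ on the first copy;
3. run a block from $p'$ to $q'$ on the second copy;
4. subtract $m$ from both copies;
5. decrement corresponding counters together any number of times.

It can finish with all counters zero exactly when the required step exists, and any such run contains a step of that kind. Fact 4 proves the claim.

**Short witnesses.** Put $\ell_{-1}=N+d$ and
$$\ell_i=N^2\,\ell_{i-1}^{\,d}\,g(\ell_{i-1})+\ell_{i-1}.$$
We show by induction on $i=|I|$ that a configuration with an $I$-witness has one of length at most $\ell_i$.

Let $B=\ell_{i-1}$, and take an $I$-witness through configurations $x_0,x_1,\dots$. Let $x_k=(q,q',v)$ be the first that is accepting or has a coordinate at least $B$. After removing repetitions, $k\le N^2B^d$.

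If $x_k$ is accepting, let $\omega$ be the empty witness. This is always the case when $I=\emptyset$. Otherwise $v_j\ge B$ for some $j\in I$, and the induction hypothesis gives an $(I\setminus\{j\})$-witness $\omega$ from $x_k$ of length at most $B$.

In both cases, $\omega$ is $I$-feasible from every $v'\ge\min(v,B)$, where the minimum is taken coordinatewise. Indeed, a coordinate with $v_l\ge B$ survives $B$ unit updates, and every other coordinate satisfies $l\neq j$ and $v'_l\ge v_l$.

For each $t<k$, replace the step from $x_t$ to $x_{t+1}$ by a short step. Take for $m$ the vector of $x_{t+1}$ truncated at $B$. By monotonicity, these steps can be concatenated and followed by $\omega$. The total length is at most $N^2B^dg(B)+B=\ell_i$, which completes the induction.

Finally, there is a constant $k_1$ with $\ell_i\le F_{2d+k_1}(\ell_{i-1})$ for all $i$. Hence $\ell_d\le F_{2d+k_1+1}(N+d)$. Enumerating all pairs of paths of total length at most $\ell_d$ decides the problem within the class Ackermann. ∎
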